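\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,a4wide}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cmax}{c_{\max}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\qmin}{q_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{argmax}

\title{Worst-case distributions on the canonical simplex:\\ linear time and matching lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of a linear function over the distributions on $n$ points which lie near a nominal one. For several distances, Adam and M\'acha reduced this problem to one scalar equation and observed almost linear running time. We prove that, for every separable convex distance given by its thresholding operator, accuracy $\delta$ is reached in expected time $O(n+n\log(1/\delta)/\log n)$ whenever $\delta\ge\exp(-n^{1/10})$. The bound requires no smoothness, does not depend on the data, and is linear at every inverse-polynomial accuracy. We show that it is optimal already for $\phi$-divergences, and that the deterministic complexity is $\Theta(n\log(1/\delta))$ for $\delta\le n^{-3}$. For the Kullback--Leibler, Burg, Hellinger and $\chi^2$ divergences, we also give a deterministic method. It is doubly logarithmic in the accuracy, and linear when the accuracy and the nominal probabilities are at least inverse-polynomial.
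\end{abstract}

\section{Introduction}

To project a vector onto the canonical simplex, one finds a single Lagrange multiplier and thresholds every coordinate \cite{held}. Bisection on the multiplier gains one bit per pass through the data, and sorting finds it in time $O(n\log n)$. Both logarithms can be avoided: the projection takes linear time, even with upper bounds on the coordinates \cite{brucker,condat}.

Distributionally robust optimization leads to a harder relative of this problem. One looks for the largest expected loss among the distributions within a prescribed distance of a nominal one \cite{bental}. There are now two multipliers, and the thresholding is in general not piecewise linear. Iyengar \cite{iyengar} and Nilim and El Ghaoui \cite{nilim} treated entropy-based distances by bisection. Adam and M\'acha \cite{adam} reduced the problem to one scalar equation for five $\phi$-divergences and for the $l_2$ norm. Their complexity bound is $O(nn_h)$, where $n_h$ counts the evaluations of this equation. The number $n_h$ was nearly constant in their experiments, but the bound that bisection provides for it grows with the accuracy and with a data-dependent bracket.

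Later bounds have the same form. For the modified $\chi^2$-distance, \cite{duchi,levy} use sorting or bisection. Ho, Petrik and Wiesemann \cite{ho22,ho26} consider the projection form, in which the objective and the distance exchange roles. For the Kullback--Leibler divergence and the Burg entropy, they reach accuracy $\delta$ in time $O(n\log(C/\delta))$ with a data-dependent $C$. Their exact methods for weighted $l_1$ and $l_2$ norms take $O(n\log n)$ and $O(n^2)$. Agrawal et al.\ \cite{agrawal} obtain exact solutions in expected linear time for a polyhedral class which includes total variation and conditional value-at-risk. For the Kullback--Leibler, Burg, Hellinger and $\chi^2$ divergences at accuracy $1/n$, the best published guarantees that we know are of order $n\log n$. We are not aware of any superlinear lower bound.

In this paper, we determine the complexity for the whole class of separable convex distances, which contains every distance in \cite{adam}. A randomized method can gain $\Theta(\log n)$ bits per pass, and this is optimal. A deterministic method for this class gains only $\Theta(1)$ bits per pass at high accuracy. For the four divergences just named, explicit formulas allow us to do better. After linear preprocessing, $n_h=O(1)$ evaluations suffice deterministically if the accuracy and the nominal probabilities are at least inverse-polynomial.

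Several ingredients come from earlier work. Shrinking a low-dimensional search region by random sampling goes back to Clarkson \cite{clarkson}, and sampling terms according to their largest contribution is in the spirit of \cite{langberg}. Iterative refinement \cite{adil} was combined with sampled Bregman divergences by Jambulapati, Lee, Liu and Sidford \cite{jlls}. They work in any dimension, assume growth conditions, and gain a constant factor per step. Our step needs no growth condition and gains a power of $n$ in $O(1)$ passes. The lower bounds use resisting oracles \cite{nemirovski}; for finite sums in high dimension, randomized and deterministic methods were separated in \cite{woodworth}. The method for the four divergences joins bisection and Newton's method as in \cite{ye}, and groups nearby terms as in fast summation \cite{greengard}.

Section \ref{sec:problem} introduces the problem and the computational model. Section \ref{sec:results} states the main results, and Section \ref{sec:methods} describes the randomized method. All proofs are collected in the Appendix.

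\section{The inner problem of distributionally robust optimization}\label{sec:problem}

Let $c_i$ be the loss in scenario $i$ and $q_i$ its nominal probability. A worst-case distribution solves
\begin{equation}\label{eq:dro}\tag{DRO}
\begin{aligned}
\operatorname*{maximize}_{\bm p}\quad&\bm c^\top\bm p\\
\text{subject to}\quad&\sum_{i=1}^np_i=1,\qquad \bm p\ge0,\qquad d(\bm p):=\sum_{i=1}^nd_i(p_i)\le\eps.
\end{aligned}
\end{equation}
We denote its optimal value by $V$. A $\phi$-divergence corresponds to $d_i(p)=q_i\phi(p/q_i)$. Adding a multiple of $t-1$ to $\phi(t)$ does not change the problem, so we take $\phi\ge0=\phi(1)$.

\subsection{Thresholding operators}

Our general method accesses the distance only through the thresholding operators
$$
P_i(s)\in\argmax_{p\in[0,1]}\{sp-d_i(p)\}.
$$
A \emph{call} takes $i$ and $s\in\R$ and returns $P_i(s)$ and $d_i(P_i(s))$. Ties may be broken arbitrarily. Table \ref{tab:threshold} shows that calls are explicit for the distances of \cite{adam} and for weighted norms.

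\begin{table}[ht]
\centering
\caption{Thresholding operators. The last column is to be clipped to $[0,1]$, and a negative power of zero means $+\infty$.}\label{tab:threshold}
\begin{tabular}{@{}lll@{}}\toprule
Name & $d_i(p)$ & $P_i(s)$\\\midrule
Kullback--Leibler divergence & $p\log(p/q_i)-p+q_i$ & $q_ie^s$\\
Burg entropy & $q_i\log(q_i/p)+p-q_i$ & $q_i(1-s)_+^{-1}$\\
Hellinger distance & $(\sqrt p-\sqrt{q_i})^2$ & $q_i(1-s)_+^{-2}$\\
$\chi^2$-distance & $(p-q_i)^2/p$ & $q_i(1-s)_+^{-1/2}$\\
Modified $\chi^2$-distance & $(p-q_i)^2/q_i$ & $q_i(1+s/2)$\\
Weighted $l_1$ norm & $b_i|p-q_i|$ & $q_i+\sign(s)\mathbf 1_{|s|>b_i}$\\
Weighted $l_r$ norm, $1<r<\infty$ & $b_i|p-q_i|^r$ & $q_i+\sign(s)(|s|/(rb_i))^{1/(r-1)}$\\
Weighted $l_\infty$ norm & $0$ if $|p-q_i|\le b_i$, else $\infty$ & $q_i+b_i\sign(s)$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Notation and assumptions}

\begin{assumption}\label{ass}
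Throughout the paper:
\begin{enumerate}\itemsep0pt
\item[(A1)] $\bm q$ is a probability vector and $\eps>0$;
\item[(A2)] the extreme components of $\bm c$ satisfy $\cmin<\cmax$;
\item[(A3)] each $d_i:[0,1]\to[0,\infty]$ is convex and lower semicontinuous, with $d_i(q_i)=0$.
\end{enumerate}
\end{assumption}

For $\delta\in(0,\frac12]$, a \emph{$\delta$-solution} is an exactly feasible $\bm p$ with $\bm c^\top\bm p\ge V-\delta(\cmax-\cmin)$. We write
$$
L:=\log(n/\delta).
$$
Time is the number of operations on real numbers. Arithmetic, comparisons, $\exp$, $\log$, calls and uniform random numbers have unit cost. So does the integer part, which we apply only to numbers of size $n^{O(1)}$. All implied constants are absolute.

\section{Complexity of the worst-case distribution}\label{sec:results}

\subsection{Distributionally robust optimization with separable distances}

Our main result is part (a) of the following theorem. Part (b) rests on the ellipsoid method and is included for comparison.

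\begin{theorem}[Separable distances]\label{thm:upper}
Let Assumption \ref{ass} hold.
\begin{enumerate}\itemsep0pt
\item[(a)] There is a randomized algorithm which always returns a $\delta$-solution of \eqref{eq:dro} and has expected time $O((n+L^{10})L/\log n)$. For $\delta\ge\exp(-n^{1/10})$, this is
$$
O\Big(n+\frac{n\log(1/\delta)}{\log n}\Big).
$$
\item[(b)] There is a deterministic algorithm which returns a $\delta$-solution in time $O(nL)$.
\end{enumerate}
\end{theorem}

In particular, for each fixed $k$, accuracy $n^{-k}$ costs linear time uniformly in $\bm c$, $\bm q$, $\eps$ and the distance.

\subsection{Lower bounds for $\phi$-divergences}

Both bounds are sharp even for well-behaved divergences. Let $\Phi$ be the class of $C^2$ functions $\phi$ on $[0,\infty)$ with $\phi(1)=\phi'(1)=0$ and $\frac23\le\phi''\le2$.

\begin{theorem}[Lower bounds]\label{thm:lower}
For every sufficiently large $n$ and uniform $\bm q$, there are $\eps$ and $\bm c$ with $\cmax-\cmin=1$ such that the following holds. Consider algorithms which access an unknown $\phi\in\Phi$ by calls and estimate $V$ with error at most $\delta$.
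\begin{enumerate}\itemsep0pt
\item[(a)] If $\delta\le n^{-17}$, every randomized algorithm with success probability at least $\frac23$ makes $\Omega(n\log(1/\delta)/\log n)$ calls in expectation for some $\phi\in\Phi$.
\item[(b)] If $\delta\le n^{-3}$, every deterministic algorithm makes $\Omega(n\log(1/\delta))$ calls for some $\phi\in\Phi$.
\end{enumerate}
\end{theorem}

A $\delta$-solution provides such an estimate, and writing it down takes time $n$. Hence we obtain the following.

\begin{corollary}
For distances given by calls, the randomized complexity of finding a $\delta$-solution is $\Theta(n\log(n/\delta)/\log n)$ for $\exp(-n^{1/10})\le\delta\le\frac12$. For large $n$, the deterministic complexity is $\Theta(n\log(1/\delta))$ for all $\delta\le n^{-3}$.
\end{corollary}

At accuracy $n^{-3}$, for example, the two complexities are $\Theta(n)$ and $\Theta(n\log n)$.

\subsection{Distributionally robust optimization with classical $\phi$-divergences}

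Theorem \ref{thm:lower} does not restrict an algorithm designed for one known $\phi$. The next result concerns the four divergences behind the equations $h_1=0,\dots,h_4=0$ of \cite{adam}.

\begin{theorem}[Kullback--Leibler, Burg, Hellinger, $\chi^2$]\label{thm:smooth}
Let $d$ be one of the first four distances in Table \ref{tab:threshold}, and let $\qmin:=\min_iq_i>0$. For all $\eps>0$ and $\delta\in(0,\frac12]$, a $\delta$-solution can be found deterministically in time
$$
O\Big(n\log\Big(1+\frac{\log(1/(\delta\qmin))}{\log n}\Big)\Big).
$$
In particular, the time is $O(n\log(1+k))$ if $\delta,\qmin\ge n^{-k}$.
\end{theorem}

\section{Numerical considerations}\label{sec:methods}

This section describes the method behind Theorem \ref{thm:upper}. After rescaling, we may assume that $\eps=1$ and $\bm c\in[0,1]^n$.

\subsection{Reduction to two multipliers}

For $\bm y=(\lambda,\mu)$ with $\mu>0$, put
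$$
s_i(\bm y):=\frac{c_i-\lambda}{\mu},\qquad f_i(s):=\max_{p\in[0,1]}\{s(p-q_i)-d_i(p)\},\qquad\sigma(\bm p):=\sum_{i=1}^np_i-1.
$$
The dual function is
\begin{equation}\label{eq:dual}
G(\bm y):=\max_{\bm p\in[0,1]^n}\big\{\bm c^\top(\bm p-\bm q)-\lambda\sigma(\bm p)+\mu(1-d(\bm p))\big\}=\mu+\mu\sum_{i=1}^nf_i(s_i(\bm y)).
\end{equation}
It is convex and satisfies $G\ge V-\bm c^\top\bm q$. The maximum is attained at $\bm p(\bm y):=(P_i(s_i(\bm y)))_i$. Thus $n$ calls give $G(\bm y)$ and the subgradient
$$
\bm g(\bm y):=\big(-\sigma(\bm p(\bm y)),\ 1-d(\bm p(\bm y))\big).
$$
Since $f_i\ge0$, we have $0\le d_i(P_i(s))\le|s|$. Consequently,
\begin{equation}\label{eq:lip}
\|\bm g(\bm y)\|_\infty\le\Lambda:=n/\delta\qquad\text{on }[0,1]\times[\delta,\infty).
\end{equation}

Let $\xi:=\delta^6/(n+2)^2$. A \emph{dual task} is to minimize $G$ with error at most $\xi$ over a rectangle $\Omega=[0,1]\times[\underline\mu,\overline\mu]$, where $\delta\le\underline\mu\le\overline\mu\le3$. As $P_i$ may be discontinuous, $\bm p(\bm y)$ may be far from feasible even at an optimal $\bm y$. The next result deals with this.

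\begin{proposition}\label{prop:primal}
With one dual task on $[0,1]\times[\delta,2]$, at most two dual tasks with $\underline\mu=\overline\mu$, and $O(n)$ further operations, one finds a feasible $\bm p$ and a point $\hat{\bm y}$ such that
\begin{equation}\label{eq:cert}
\bm c^\top(\bm p-\bm q)\ge G(\hat{\bm y})-10\delta.
\end{equation}
The vector $\bm p$ is feasible even if the tasks return arbitrary points of their rectangles.
\end{proposition}

\subsection{Computation of the multipliers}

Assume that $\bm c$ is sorted, and fix a minimizer $\bm y^*=(\lambda^*,\mu^*)$ of $G$ on $\Omega$, with value $G^*$. We call $\bm y_0=(\lambda_0,\mu_0)\in\Omega$ \emph{$\Gamma$-good} if
$$
\ip{\bm g(\bm y_0)}{\bm y_0-\bm y^*}\le\Gamma\qquad\text{and}\qquad\mu^*\le6\mu_0.
$$
This implies $G(\bm y_0)\le G^*+\Gamma$. Writing $\bm p^0=\bm p(\bm y_0)$, define
$$
B_i(s):=f_i(s)-s(p_i^0-q_i)+d_i(p_i^0),\qquad D_i(\bm y):=\mu B_i(s_i(\bm y)).
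$$
Both functions are convex and non-negative, and
$$
D(\bm y):=\sum_{i=1}^nD_i(\bm y)=G(\bm y)-G(\bm y_0)-\ip{\bm g(\bm y_0)}{\bm y-\bm y_0}.
$$

We estimate $D$ by sampling on a finite set. Let $\eta:=n^{-1/14}/100$, let $h$ be the largest power of $\frac12$ with $4\Lambda h\le\eta\xi$, and put
$$
Y:=\big\{(\lambda,\mu)\in\Omega:\ \lambda\in h\mathbb Z,\ \ \eta\mu_0\le\mu\le6\mu_0,\ \ |\mu-\mu_0|\in\{0,h,h(1+\eta),h(1+\eta)^2,\dots\}\big\}.
$$
Points with the same $\mu$ form a \emph{row}. The number of rows is at most $M:=3+2\log(3/h)/\log(1+\eta)=O(L/\eta)$, and $\log|Y|=O(L)$. With a sufficiently large absolute constant $C_0$, set
$$
R:=12M/\eta,\qquad\rho:=\eta/(3R),\qquad m:=\lceil C_0L/\rho^2\rceil.
$$

Algorithm \ref{alg} alternates two operations. It weights every term by a truncated bound on the remaining candidates, and it uses a weighted sample to discard candidates. Fewer candidates give smaller weights, and smaller weights give a more accurate sample. The set $A$ is stored through its two endpoints in each row.

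\begin{algorithm}[ht]
\caption{One refinement step}\label{alg}
\begin{algorithmic}[1]
\Require $\bm y_0\in\Omega$ and $\Gamma\ge\xi$
\State $A\gets Y$
\For{$t=0,\dots,14$}
\State $w_i\gets\min\{2\Gamma,\ 6\mu_0\max_{\bm y\in A}B_i(s_i(\bm y))\}$ for all $i$, and $W\gets\sum_iw_i$
\State Draw $i_1,\dots,i_m$ independently with probabilities $w_i/W$
\State $\tilde D\gets\frac Wm\sum_{k=1}^mD_{i_k}/w_{i_k}$ \Comment{if $W=0$, draw nothing and set $\tilde D\gets0$}
\State $A\gets\{\bm y\in A:\tilde D(\bm y)\le\Gamma+\rho W\}$; if $A=\emptyset$, \textbf{return} $\bm y_0$
\EndFor
\State $\tilde G(\bm y)\gets G(\bm y_0)+\ip{\bm g(\bm y_0)}{\bm y-\bm y_0}+\tilde D(\bm y)$
\State $Q\gets\operatorname{conv}\{\bm y\in A:\tilde G(\bm y)\le\min_A\tilde G+5\eta\Gamma\}$
\State \textbf{return} the centroid of $Q$ (a polygon, a segment or a point)
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:step}
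Algorithm \ref{alg} returns a point of $\Omega$ in time $O(n+L^{10})$. If $\bm y_0$ is $\Gamma$-good, then this point is $25\eta\Gamma$-good with probability at least $1-e^{-10L}$.
\end{proposition}

\subsection{Complexity}

Table \ref{tab:complexity} summarizes the bounds at polynomial accuracy. They count exact real operations and say nothing about rounding errors. The constants in Algorithm \ref{alg} are large, and we make no claim about its practical speed. For $\delta<\exp(-n^{1/10})$, our upper and lower bounds for randomized algorithms differ by a factor of at most $O(\log n)$. We leave this gap open.

\begin{table}[ht]
\centering
\caption{Complexity at accuracy $\delta=n^{-k}$ for $3\le k\le n^{1/10}/\log n$. The first two rows assume $\qmin\ge n^{-k}$; the first also assumes polynomially bounded conditioning.}\label{tab:complexity}
\begin{tabular}{@{}lll@{}}\toprule
Distance & Method & Time\\\midrule
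Kullback--Leibler, Burg, Hellinger, $\chi^2$ & bisection as in \cite{adam} & $O(nk\log n)$\\
Kullback--Leibler, Burg, Hellinger, $\chi^2$ & Theorem \ref{thm:smooth} & $O(n\log k)$\\
Any separable distance, given by calls & best deterministic & $\Theta(nk\log n)$\\
Any separable distance, given by calls & best randomized & $\Theta(nk)$\\\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Proofs}

Auxiliary notation is local to each subsection.

\subsection{Primal recovery for Proposition \ref{prop:primal}}

Let $H(\mu):=\inf_{\lambda\in\R}G(\lambda,\mu)$. Each $f_i$ is convex with $f_i\ge0=f_i(0)$, so the infimum is attained in $[0,1]$. Since $(c_i-1)(p_i-q_i)\le q_i$, formula \eqref{eq:dual} gives
$$
\mu\le H(\mu)\le G(1,\mu)\le\mu+1.
$$
Therefore $H^*:=\inf_{\mu\ge\delta}H(\mu)$ is the minimum of $G$ on $[0,1]\times[\delta,2]$.

\paragraph{Step 1: the simplex constraint.}
Fix $\mu\in[\delta,3]$. We construct a probability vector $\bm p$ and a number $e\ge d(\bm p)$ with
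\begin{equation}\label{eq:pair}
\bm c^\top(\bm p-\bm q)+\mu(1-e)\ge H(\mu)-\delta^3.
\end{equation}
One dual task gives $\lambda\in[0,1]$ with $G(\lambda,\mu)\le H(\mu)+\xi$. Let $r=\sqrt\xi$ and $\bm p^\pm=\bm p(\lambda\pm r,\mu)$. The subgradient inequality yields
$$
\pm r\sigma(\bm p^\pm)\le G(\lambda,\mu)-G(\lambda\pm r,\mu)\le r^2.
$$
Hence $\sigma(\bm p^+)\le r$ and $\sigma(\bm p^-)\ge-r$. Let $\bar{\bm p}$ be a convex combination of $\bm p^\pm$ with the smallest $|\sigma|$, so that $|\sigma(\bar{\bm p})|\le r$. Let $e$ be the same combination of $d(\bm p^\pm)$; then $e\ge d(\bar{\bm p})$. Combining the inequalities $G(\lambda\pm r,\mu)\ge H(\mu)$ and using $|\sigma(\bm p^\pm)|\le n$, we get
$$
\bm c^\top(\bar{\bm p}-\bm q)+\mu(1-e)\ge H(\mu)-nr+\lambda\sigma(\bar{\bm p})\ge H(\mu)-(n+1)r.
$$
If $\sigma(\bar{\bm p})>0$, multiply the positive components of $\bar{\bm p}-\bm q$ by a common factor in $[0,1]$ so that $\sigma$ vanishes. If $\sigma(\bar{\bm p})<0$, do this with the negative components. The result is a probability vector $\bm p$. No $d_i$ has increased, and $\|\bm p-\bar{\bm p}\|_1\le r$. As $(n+2)r=\delta^3$, this proves \eqref{eq:pair}. Note that \eqref{eq:pair} and $H(\mu)\ge\mu$ imply $0\le e\le2/\delta$.

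\paragraph{Step 2: the distance constraint.}
One dual task gives $\hat{\bm y}=(\hat\lambda,\hat\mu)$ with $\hat\mu\in[\delta,2]$ and $G(\hat{\bm y})\le H^*+\delta^3$. Apply Step 1 to $\mu_\pm=\hat\mu\pm\delta^2$, omitting $\mu_-$ if it is below $\delta$. Denote the results by $(\bm p_\pm,e_\pm)$, and put $\ell_\pm(\mu)=\bm c^\top(\bm p_\pm-\bm q)+\mu(1-e_\pm)$. By \eqref{eq:pair} and \eqref{eq:dual},
$$
\ell_\pm(\mu_\pm)\ge H^*-\delta^3,\qquad\ell_\pm(\hat\mu)\le G(\hat{\bm y})\le H^*+\delta^3.
$$
Subtracting gives $e_+\le1+2\delta$ and $e_-\ge1-2\delta$. Moreover, $|1-e_\pm|\le2/\delta$ gives $\ell_\pm(\hat\mu)\ge H^*-3\delta$.

If both pairs are present, let $(\bm p,e)$ be a convex combination of them with the smallest $|1-e|$; then $|1-e|\le2\delta$. Otherwise $\hat\mu\le2\delta$, and we take $(\bm p,e)=(\bm p_+,e_+)$. In both cases $e\le1+2\delta$ and $\hat\mu(1-e)\le4\delta$, so that $\bm c^\top(\bm p-\bm q)\ge H^*-7\delta$.

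We return $\bm q+(\bm p-\bm q)/\max\{1,e\}$. This loses at most $2\delta$ in the objective, which proves \eqref{eq:cert}. The returned vector is feasible because $d$ is convex, $d(\bm q)=0$ and $e\ge d(\bm p)$. These facts do not depend on the accuracy of the dual tasks.\qed

\subsection{Refinement for Proposition \ref{prop:step}}

\paragraph{Running time.}
The functions $\tilde D$ and $\tilde G$ are convex. Hence $A$ meets every row in a set of consecutive points. On a row, the minimum of either function and the ends of a sublevel set are found by binary search with $O(L)$ evaluations, each of cost $O(m)$. Since $m=O(L^3/\eta^6)$, all these searches cost
$$
O(MLm)=O(L^5/\eta^7)=O(\sqrt n\,L^5)=O(n+L^{10}).
$$

As $B_i$ is convex, $\max_AB_i(s_i(\bm y))$ is attained at the largest or the smallest value of $s_i$ on $A$. Both values occur among the at most $2M$ row endpoints. Each endpoint $(\lambda,\mu)$ defines an affine function $c\mapsto(c-\lambda)/\mu$. We build the upper and lower envelopes of these functions in time $O(M^2)$ and evaluate them at the sorted numbers $c_i$ in one sweep. Thus the weights cost $O(n+M^2)$, including $2n$ calls. Sampling costs $O(n+m\log n)$, and the centroid costs $O(M^2)$. The output lies in $\Omega$ by convexity.

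\paragraph{Step 1: a good candidate.}
Let $\bm y_0$ be $\Gamma$-good, and write $\bm y_\tau=(1-\tau)\bm y_0+\tau\bm y^*$. We claim that there are $\tau\in[1-2\eta,1-\eta]$ and $\bm y^\circ=(\lambda^\circ,\mu^\circ)\in Y$ with
\begin{equation}\label{eq:cand}
\|\bm y^\circ-\bm y_\tau\|_1\le2h,\qquad\mu^\circ\ge\mu^*/2.
\end{equation}
If $(1-\eta)|\mu^*-\mu_0|\ge h$, take the largest $j$ with $h(1+\eta)^j\le(1-\eta)|\mu^*-\mu_0|$, and set $\tau=h(1+\eta)^j/|\mu^*-\mu_0|$. Then $1-2\eta\le\frac{1-\eta}{1+\eta}\le\tau\le1-\eta$. The second coordinate $\mu^\circ$ of $\bm y_\tau$ lies in $[\eta\mu_0,6\mu_0]$ and is at least $\mu^*/2$. In the opposite case, take $\tau=1-\eta$ and $\mu^\circ=\mu_0$. The second coordinates then differ by less than $h$, and $\mu^*\le\mu_0+2h\le2\mu_0$. In both cases, rounding the first coordinate of $\bm y_\tau$ down to $h\mathbb Z$ proves the claim.

We have $D(\bm y_0)=0$ and $D(\bm y^*)\le\Gamma$. Convexity, \eqref{eq:lip} and $4\Lambda h\le\eta\Gamma$ now give
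\begin{equation}\label{eq:cand2}
D(\bm y^\circ)\le\tau\Gamma+4\Lambda h\le\Gamma,\qquad G(\bm y^\circ)\le G^*+(1-\tau)\Gamma+2\Lambda h\le G^*+3\eta\Gamma.
\end{equation}

\paragraph{Step 2: decay of the weights.}
Put $C_i=\min\{D_i,2\Gamma\}$ and $C=\sum_iC_i$. Let $A_t$ be the set at the start of round $t$ and $W_t$ the total weight in that round. Define $\tilde C$ like $\tilde D$, with $C_i$ in place of $D_i$.

On $A_t$ we have $0\le C_i\le w_i$, because $\mu\le6\mu_0$. Hoeffding's inequality, applied conditionally on the earlier rounds, shows that
\begin{equation}\label{eq:hoeff}
|\tilde C-C|\le\rho W_t\qquad\text{on }A_t
\end{equation}
fails with probability at most $2|Y|e^{-2m\rho^2}$. If $W_t=0$, it holds trivially. For large $C_0$, it therefore holds in all fifteen rounds with probability at least $1-e^{-10L}$. Assume this from now on.

By \eqref{eq:cand2}, no term is truncated at $\bm y^\circ$. If $\bm y^\circ\in A_t$, then $\tilde D(\bm y^\circ)=\tilde C(\bm y^\circ)\le\Gamma+\rho W_t$. Hence $\bm y^\circ$ is never discarded. On the other hand, $\tilde C\le\tilde D$ and \eqref{eq:hoeff} imply
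\begin{equation}\label{eq:surv}
C\le\Gamma+2\rho W_t\qquad\text{on }A_{t+1}.
\end{equation}
The maximum which defines the next weight $w_i$ is attained at a row endpoint $\bm y$ of $A_{t+1}$. There $\mu\ge\eta\mu_0$, and so $w_i\le(6/\eta)C_i(\bm y)$. Summing over $i$ and over all endpoints gives
$$
W_{t+1}\le\frac6\eta\cdot2M(\Gamma+2\rho W_t)\le R\Gamma+\eta W_t.
$$
Since $W_0\le2n\Gamma$ and $n\eta^{14}\le1$, we obtain $W_{14}\le3R\Gamma$, that is, $\rho W_{14}\le\eta\Gamma$.

Now \eqref{eq:surv} gives $C<2\Gamma$ on the final set $A=A_{15}$, so no term is truncated there. By \eqref{eq:hoeff},
\begin{equation}\label{eq:model}
|\tilde G-G|\le\eta\Gamma\qquad\text{on }A.
\end{equation}

\paragraph{Step 3: the centroid.}
From \eqref{eq:cand2} and \eqref{eq:model} we get
$$
G^*-\eta\Gamma\le\min_A\tilde G\le\tilde G(\bm y^\circ)\le G^*+4\eta\Gamma.
$$
Thus $\bm y^\circ\in Q$. By \eqref{eq:model} and convexity, $G\le G^*+10\eta\Gamma$ on $Q$.

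Let $\bm z$ be the centroid of $Q$ and $\bm g=\bm g(\bm z)$. By the classical Minkowski--Radon theorem, a $k$-dimensional compact convex set with centroid $\bm z$ satisfies $-(Q-\bm z)\subset k(Q-\bm z)$. As $k\le2$, the point $\bm u=\bm z+\frac12(\bm z-\bm y^\circ)$ belongs to $Q$. Therefore
$$
\ip{\bm g}{\bm z-\bm y^\circ}=2\ip{\bm g}{\bm u-\bm z}\le2(G(\bm u)-G(\bm z))\le20\eta\Gamma.
$$
We also have $\ip{\bm g}{\bm y_0-\bm z}\le G(\bm y_0)-G(\bm z)\le\Gamma$. Together with \eqref{eq:cand}, this yields
$$
\tau\ip{\bm g}{\bm z-\bm y^*}=\ip{\bm g}{\bm z-\bm y_\tau}+(1-\tau)\ip{\bm g}{\bm y_0-\bm z}\le20\eta\Gamma+2\Lambda h+2\eta\Gamma\le23\eta\Gamma.
$$
Since $\tau\ge0.98$, we get $\ip{\bm g}{\bm z-\bm y^*}\le25\eta\Gamma$. Finally, the second coordinate of $\bm z=\frac13\bm y^\circ+\frac23\bm u$ is at least $\mu^\circ/3\ge\mu^*/6$.\qed

\subsection{Complexity for Theorem \ref{thm:upper}}

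Rescale so that $\cmin=0$, $\cmax=1$ and $\eps=1$. It suffices to reach error $11\delta$, since we may replace $\delta$ by $\delta/11$.

\begin{proof}[Proof of (a)]
Truncate every $c_i$ to $\lceil\log(1/\delta)/\log n\rceil$ fractional digits in base $n$, and sort the results by radix sort. This takes time $O(nL/\log n)$ and costs at most $\delta$ in the objective.

For a dual task, start from $(0,\overline\mu)$, which is $4\Lambda$-good by \eqref{eq:lip}. Repeat Algorithm \ref{alg}, multiplying $\Gamma$ by $25\eta=n^{-1/14}/4$ each time, until $\Gamma\le\xi$. Since $4\Lambda/\xi\le e^{9L}$, the number of steps is $O(L/\log n)$ and at most $9L+1$. By Proposition \ref{prop:step}, the task is solved with probability at least $0.9$ in time $O((n+L^{10})L/\log n)$.

Proposition \ref{prop:primal} then gives a feasible vector which satisfies \eqref{eq:cert} with probability at least $0.7$. We test \eqref{eq:cert} in time $O(n)$ and repeat the computation if it fails. The expected number of attempts is bounded. Since $G\ge V-\bm c^\top\bm q$, an accepted vector has error at most $10\delta$ for the truncated losses, and at most $11\delta$ for the original ones.
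\end{proof}

\begin{proof}[Proof of (b)]
Consider a convex function with values in $[-B,B]$ on a planar convex body whose circumradius and inradius have bounded ratio. The ellipsoid method minimizes it with error $\xi$ in $O(\log(B/\xi))$ evaluations of the function and a subgradient \cite[Theorem 2.4]{bubeck}. We apply this to $G$ on $[0,1]\times[\delta,2]$, with $B=n+2$. The one-dimensional tasks take $O(\log(\Lambda/\xi))$ bisection steps. Each evaluation costs $O(n)$, and Proposition \ref{prop:primal} completes the proof.
\end{proof}

\subsection{Hard divergences for Theorem \ref{thm:lower}}

\paragraph{Perturbations of a quadratic divergence.}
Let $N=\lfloor n/2\rfloor$ and $a_i=\frac14+\frac i{4N}$ for $i=1,\dots,N$. The vector $\bm c$ consists of the numbers $\pm a_i$, and of one zero if $n$ is odd. Set
$$
\eps=\frac1n\sum_{i=1}^Na_i^2\in\Big[\frac1{48},\frac18\Big],\qquad r_1=\frac1{10N},\qquad I_1=[1-r_1,1+r_1].
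$$
The windows $\{a_i/\mu:\mu\in I_1\}$ lie in $(0.2,0.6)$. They are disjoint because $a_{i+1}/a_i\ge1+\frac1{2N}>\frac{1+r_1}{1-r_1}$.

Given $C^2$ functions $e_1,\dots,e_N$ supported in $I_1$ with $|e_i''|\le\frac1{50}$, define $F(0)=0$ and
$$
F(s)=\frac{s^2}2+\sum_{i=1}^N\frac{|s|}{a_i}\,e_i\Big(\frac{a_i}{|s|}\Big),\qquad\phi(t)=F^*(t-1),
$$
where $F^*$ is the convex conjugate. At $s=a_i/\mu$ with $\mu\in I_1$, we have $F''(s)=1+\mu^3e_i''(\mu)/a_i^2\in[\frac12,\frac32]$. If $|s|$ is outside the windows, then $F(s)=s^2/2$. Hence $\phi\in\Phi$.

If $|s|$ is outside the windows, the answer to a call at $s$ does not depend on the $e_i$. Otherwise $|F'(s)|<1$, and the answer consists of $(1+F'(s))/n$ and $(sF'(s)-F(s))/n$. Every call can thus be simulated by one \emph{query} $(i,\mu)$, which returns $e_i(\mu)$ and $e_i'(\mu)$.

Since $\sum_ic_i=0$, Fenchel's inequality gives, for $\mu\in I_1$,
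$$
V\le\Psi(\mu):=\eps\mu+\frac\mu n\sum_{i=1}^nF(c_i/\mu)=\eps\mu+\frac\eps\mu+\frac2n\sum_{i=1}^Ne_i(\mu).
$$
If $\Psi'(z)=0$ for some $z\in I_1$, then $V=\Psi(z)$. Indeed, $p_i=(1+F'(c_i/z))/n$ is a probability vector because $F'$ is odd. It satisfies $\eps-d(\bm p)=\Psi'(z)=0$, and it turns Fenchel's inequality into an equality.

\paragraph{Nested levels.}
Fix a $C^2$ function $\psi$ supported in $[-1,1]$ with $\psi(x)=x$ on $[-\frac12,\frac12]$. Fix $\alpha\in(0,\frac18]$ with $2\alpha\max|\psi''|\le\frac1{50}$. Let $m\le N$ and $k$ be positive integers, to be chosen later.

\emph{Level $j$} consists of a set $S_j\subset\{1,\dots,N\}$ of size $m$ and a number $\ell_j\in\{1,\dots,k\}$. Starting from $z_1=1$, put
$$
r_{j+1}=\frac{\alpha m}{Nk}r_j,\qquad z_{j+1}=z_j+3\ell_jr_{j+1},\qquad I_{j+1}=[z_{j+1}-r_{j+1},z_{j+1}+r_{j+1}].
$$
The $k$ possible intervals $I_{j+1}$ are disjoint and lie in the middle half of $I_j$. All $e_i$ are initially zero. Level $j$ adds to each $e_i$ with $i\in S_j$ the function
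$$
t_jr_j\,\psi\Big(\frac{\mu-z_j}{r_j}\Big),\qquad\text{where }t_j=\frac{n\eps}{2m}\big(z_{j+1}^{-2}-z_j^{-2}\big).
$$
From $|z_{j+1}^{-2}-z_j^{-2}|\le3|z_{j+1}-z_j|\le9\alpha mr_j/N$ we get $|t_j|\le2\alpha r_j$. The second derivative of the added function is therefore at most $\frac1{50}$ in absolute value. It vanishes on $I_{j+1}$, where all later levels are supported. Thus $|e_i''|\le\frac1{50}$ for any number of levels.

Let \emph{instance $j$} be the one built from levels $1,\dots,j$, with function $\Psi_j$ and value $V_j$. Instances $j-1$ and $j$ answer a query $(i,\mu)$ identically unless $i\in S_j$ and $\mu\in I_j$.

On the middle half of $I_j$, and on $I_1$ if $j=0$, the slopes telescope to $\Psi_j'(\mu)=\eps(z_{j+1}^{-2}-\mu^{-2})$. Hence $V_j=\Psi_j(z_{j+1})$. As $\psi(0)=0$, we also have $V_{j-1}=\Psi_j(z_j)$. It follows that
$$
V_{j-1}-V_j=\frac{\eps(z_{j+1}-z_j)^2}{z_jz_{j+1}^2}\ge\frac{r_{j+1}^2}8.
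$$
Consequently, no estimate is correct for both instances $J$ and $J+1$ if
\begin{equation}\label{eq:sep}
r_{J+2}^2>16\delta.
\end{equation}

\begin{proof}[Proof of (a)]
Take $m=1$, $k=N$ and $B=\lfloor N/40\rfloor$. For large $n$, we have $r_1\ge n^{-2}$ and $r_{j+1}\ge n^{-3}r_j$. Let $J$ be the largest integer with $\delta\le n^{-6J-11}$. Then $J\ge1$, $J=\Omega(\log(1/\delta)/\log n)$, and \eqref{eq:sep} holds.

Choose the levels independently and uniformly, and fix the random seed of the algorithm. Let $T_j$ be the position of the first query with $\mu\in I_j$ in the run on instance $j-1$, with $T_j=\infty$ if there is none. The runs on instances $j-1$ and $j$ agree before that position, so $T_{j+1}\ge T_j$.

Call level $j$ \emph{bad} if one of the queries in positions $T_j,\dots,T_j+B-1$ of the run on instance $j-1$ has $i\in S_j$ or $\mu\in I_{j+1}$. This run is independent of $(S_j,\ell_j)$. Hence level $j$ is bad with probability at most $2B/N\le\frac1{20}$. If it is not bad, the two runs also agree on these queries, and $T_{j+1}\ge T_j+B$.

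By Markov's inequality, fewer than half of the levels $1,\dots,J$ are bad with probability at least $0.9$. In that event $T_{J+1}>JB/2$, and the first $JB/2$ answers on instances $J$ and $J+1$ coincide. Present one of these two instances with equal probability. By \eqref{eq:sep}, an algorithm limited to $JB/2$ queries succeeds with probability at most $0.1+0.9/2=0.55$. This remains true after averaging over the seed.

Suppose that an algorithm as in the theorem made at most $JB/20$ calls in expectation for every $\phi$. Stopped after $JB/2$ calls, it would still succeed with probability at least $\frac23-\frac1{10}>0.55$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of (b)]
Take $m=\lceil N/2\rceil$, $k=2$ and $B=\lfloor N/4\rfloor$. Then $r_{J+2}\ge(\alpha/4)^{J+1}/(5n)$. Since $n^2\le\delta^{-2/3}$ and $n$ is large, \eqref{eq:sep} holds for some $J=\Omega(\log(1/\delta))$.

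We choose the levels so that, on instance $j$, at most $B$ of the first $jB$ queries have $\mu\in I_{j+1}$. This is trivial for $j=0$. If it holds for $j$, then at most $2B\le N-m$ of the first $(j+1)B$ queries on instance $j$ lie in $I_{j+1}$. Choose $S_{j+1}$ to avoid their indices, and choose $\ell_{j+1}$ so that $I_{j+2}$ contains at most $B$ of them. The first $(j+1)B$ queries and answers are then the same on instances $j$ and $j+1$, which completes the induction.

Taking $j=J$ and using \eqref{eq:sep}, we see that a correct algorithm makes more than $(J+1)B$ calls on instance $J$.
\end{proof}

\subsection{The scalar equation for Theorem \ref{thm:smooth}}

Write $L_q=\log(1/(\delta\qmin))\ge\log(2n)$ and $x_i=(\cmax-c_i)/(\cmax-\cmin)$. We have to minimize $\bm x^\top\bm p$, and it suffices to reach error $3\delta$. Replace every $x_i<\delta$ by zero, at a cost of at most $\delta$. The smallest positive component $\hat x$ then satisfies $\hat x\ge\delta$.

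\paragraph{The path of solutions.}
For the Kullback--Leibler divergence, let $\kappa(t)=\omega(t)=e^{-t}$. For the Burg, Hellinger and $\chi^2$ divergences, let $\kappa(t)=(1+t)^{-\gamma}$ and $\omega(t)=(1+t)^{-\gamma-1}$ with $\gamma=1,2,\frac12$, respectively. Define
$$
Z(u)=\sum_iq_i\kappa(e^ux_i),\qquad p_i(u)=\frac{q_i\kappa(e^ux_i)}{Z(u)},\qquad E(u)=d(\bm p(u)).
$$
By Table \ref{tab:threshold}, $p_i(u)=P_i((c_i-\lambda)/\mu)$ for some $\lambda$ and $\mu>0$, where $\bm c$ denotes the modified losses. By weak duality, $\bm p(u)$ is optimal for the radius $E(u)$. The equation $E(u)=\eps$ is a reparametrization of the equation in \cite{adam}.

With $m_k(u)=\sum_iq_ix_i^k\omega(e^ux_i)$, put
$$
W(u)=m_0m_2-m_1^2=\sum_{i<j}q_iq_j(x_i-x_j)^2\,\omega(e^ux_i)\,\omega(e^ux_j).
$$
Then
\begin{equation}\label{eq:der}
E'(u)=a\,e^{2u}\,W(u)\,Z(u)^{-b}>0,
\end{equation}
where $(a,b)=(1,2),(1,1),(2,\frac32),(\frac12,0)$ in the four cases. In the first case, this says that $E'(u)$ equals $e^{2u}$ times the variance of $\bm x$ under $\bm p(u)$, which follows by differentiating $E=-e^u\bm x^\top\bm p-\log Z$. For the other cases, let $S_k=\sum_iq_i(1+e^ux_i)^{-k}$. Then
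$$
S_k'=k(S_{k+1}-S_k),\qquad Z=S_\gamma,\qquad e^{2u}W=S_{\gamma+1}S_{\gamma-1}-S_\gamma^2,
$$
and \eqref{eq:der} follows by differentiating, respectively,
$$
E=\log S_1+\sum_iq_i\log(1+e^ux_i),\qquad E=2-2S_1S_2^{-1/2},\qquad E=S_{1/2}S_{-1/2}-1.
$$

\paragraph{A bracket.}
Define $u_-<u_+$ by $e^{u_-}=\delta$ and $\kappa(e^{u_+}\hat x)=\delta\qmin$. The interval $U=[u_-,u_+]$ has length $O(L_q)$.

If $E(u_+)\le\eps$, return $\bm p(u_+)$. Since $Z\ge\qmin$, this vector puts mass at most $\delta$ on the indices with $x_i>0$. If $E(u_-)\ge\eps$, return $\bm q$. In this case $\bm p(u_-)$ is optimal for a radius at least $\eps$ and $p_i(u_-)\ge q_i\kappa(\delta)\ge(1-2\delta)q_i$, so $\bm q$ has error at most $2\delta$. Otherwise, $E(u)=\eps$ has a unique root $u^*\in U$.

\paragraph{Regularity.}
The functions $Z$ and $W$ are non-increasing. For $u\le u_++1$, they lie in $[e^{-O(L_q)},1]$; for $W$, use a pair of components equal to $0$ and $\hat x$.

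On this half-line, $\log Z$ and $\log W$ are $O(L_q)$-Lipschitz. For the power kernels, every summand has a bounded logarithmic derivative. For the exponential kernel, both logarithms are convex, non-increasing functions $f$ of $\theta=e^u\ge0$, so that $|\theta f'(\theta)|\le f(0)-f(\theta)=O(L_q)$.

Let $K=O(L_q)$, $K\ge1$, be a Lipschitz constant of both $\log Z$ and $\log E'$ there. All summands of $Z$ are non-increasing, so $\|\bm p'(u)\|_1\le2|Z'/Z|\le2K$. It is thus enough to find $\hat u$ within $\zeta=\delta/(4K)$ of $u^*$. Indeed, $\bm p(\hat u-\zeta)$ is then feasible and within $\delta$ of $\bm p(u^*)$ in the $l_1$ norm.

Suppose that $2K|u-u^*|\le1$, and let $u_{\rm new}$ be the Newton iterate for $E=\eps$. The mean value theorem gives $|u_{\rm new}-u^*|\le|u-u^*|(e^{K|u-u^*|}-1)$, and hence
\begin{equation}\label{eq:newton}
2K|u_{\rm new}-u^*|\le(2K|u-u^*|)^2.
\end{equation}

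If $L_q>n^{1/24}$, or if $n$ is below an absolute constant, bisect until $2K|u-u^*|\le\frac12$ and then apply Newton's method. This takes $O(\log(2L_q))$ evaluations, which is $O(\log(1+L_q/\log n))$ in these cases. It remains to treat large $n$ with $L_q\le n^{1/24}$.

\paragraph{Approximating the derivative.}
Let $\beta=n^{-1/3}$. Round every positive $x_i$ up to an integer power of $e^\beta$. Together with the zero components, this gives $O(L_q/\beta)$ classes. In one pass, accumulate the sums of $q_i$, $q_ix_i$ and $q_ix_i^2$ over each class.

Define $\tilde Z$ and $\tilde W$ by using the rounded values inside $\kappa$ and $\omega$ only. Each of them can be evaluated in time $O(L_q/\beta)$. By monotonicity of the kernels,
$$
Z(u+\beta)\le\tilde Z(u)\le Z(u),\qquad W(u+\beta)\le\tilde W(u)\le W(u).
$$
Tabulate $\tilde Z$ and $\tilde W$ on a grid of mesh $\beta$ in $U$. This takes time $O(L_q^2/\beta^2)=O(n)$. By \eqref{eq:der} and the Lipschitz bounds, the table gives a step function $\tilde e$ with $\tilde e=(1+O(L_q\beta))E'$ on $U$. It also gives, with error $O(L_q\beta)$, the increasing function
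$$
v(u)=2u-\log W(u)-2\log Z(u).
$$
This function grows by $O(L_q)$ on $U$, and $|\log E'(u)-\log E'(u')|\le|v(u)-v(u')|$ by \eqref{eq:der}.

\paragraph{Locating the root.}
Cut $U$ whenever the tabulated $v$ has grown by $\frac1{16}\log n$ since the last cut. This produces $O(L_q/\log n)$ intervals. For large $n$, the derivative $E'$ varies by a factor of at most $n^{1/8}$ on each of them. Binary search finds the interval $[u_1,u_2]$ containing $u^*$ with $O(\log(1+L_q/\log n))$ exact evaluations of $E$.

Using the table, choose $u_0\in[u_1,u_2]$ which minimizes
$$
\Big|E(u_1)+\int_{u_1}^{u_0}\tilde e(u)\,du-\eps\Big|.
$$
At every point of $[u_1,u_2]$, the expression inside the absolute value differs from $E-\eps$ by $O(L_q^2\beta)\max_{[u_1,u_2]}E'$. Comparing with $u^*$, we get a bound of the same order for $|E(u_0)-\eps|$. Hence
$$
2K|u_0-u^*|=O(L_q^3\beta n^{1/8})=O(n^{-1/12}),
$$
which is at most $n^{-1/24}$ for large $n$. By \eqref{eq:newton}, a further $O(\log(1+L_q/\log n))$ Newton steps give $\hat u$. Each exact evaluation of $E$ and $E'$ costs $O(n)$, which proves the theorem.\qed

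\begin{thebibliography}{99}\itemsep0pt
\bibitem{adam} L.~Adam and V.~M\'acha. Projections onto the canonical simplex with additional linear inequalities. \emph{Optim. Methods Softw.}, 2022. Preprint on arXiv, 2019.
\bibitem{adil} D.~Adil, R.~Kyng, R.~Peng and S.~Sachdeva. Iterative refinement for $\ell_p$-norm regression. \emph{SODA}, 2019.
\bibitem{agrawal} P.~Agrawal, G.~Doko, M.~Burwell and M.~Petrik. Computing monetary risk measures in linear time. arXiv:2607.05078, 2026.
\bibitem{bental} A.~Ben-Tal, D.~den Hertog, A.~De Waegenaere, B.~Melenberg and G.~Rennen. Robust solutions of optimization problems affected by uncertain probabilities. \emph{Management Sci.} 59, 2013.
\bibitem{brucker} P.~Brucker. An $O(n)$ algorithm for quadratic knapsack problems. \emph{Oper. Res. Lett.} 3, 1984.
\bibitem{bubeck} S.~Bubeck. Convex optimization: algorithms and complexity. \emph{Found. Trends Mach. Learn.} 8, 2015.
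\bibitem{clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.
\bibitem{condat} L.~Condat. Fast projection onto the simplex and the $l_1$ ball. \emph{Math. Program.} 158, 2016.
\bibitem{duchi} J.~Duchi and H.~Namkoong. Variance-based regularization with convex objectives. arXiv:1610.02581, 2016.
\bibitem{greengard} L.~Greengard and V.~Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.} 73, 1987.
\bibitem{held} M.~Held, P.~Wolfe and H.~P. Crowder. Validation of subgradient optimization. \emph{Math. Program.} 6, 1974.
\bibitem{ho22} C.~P. Ho, M.~Petrik and W.~Wiesemann. Robust $\phi$-divergence MDPs. arXiv:2205.14202, 2022.
\bibitem{ho26} C.~P. Ho, M.~Petrik and W.~Wiesemann. Efficient algorithms for robust Markov decision processes with $s$-rectangular ambiguity sets. arXiv:2602.05591, 2026.
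\bibitem{iyengar} G.~N. Iyengar. Robust dynamic programming. \emph{Math. Oper. Res.} 30, 2005.
\bibitem{jlls} A.~Jambulapati, J.~R. Lee, Y.~P. Liu and A.~Sidford. Sparsifying generalized linear models. arXiv:2311.18145, 2023.
\bibitem{langberg} M.~Langberg and L.~J. Schulman. Universal $\eps$-approximators for integrals. \emph{SODA}, 2010.
\bibitem{levy} D.~Levy, Y.~Carmon, J.~C. Duchi and A.~Sidford. Large-scale methods for distributionally robust optimization. arXiv:2010.05893, 2020.
\bibitem{nemirovski} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nilim} A.~Nilim and L.~El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Oper. Res.} 53, 2005.
\bibitem{woodworth} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
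\bibitem{ye} Y.~Ye. Combining binary search and Newton's method to compute real roots for a class of real functions. \emph{J. Complexity} 10, 1994.
\end{thebibliography}

\end{document}
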